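# Spurious clusters in Gaussian semi-parametric PCA : How maximum likelihood splits one population in high dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Semi-parametric PCA fits a mixture whose means lie on an unknown $\ell$-dimensional subspace. It estimates the mixing distribution non-parametrically, so that clusters in the data will show in the projection. We ask what it shows when there are no clusters. For Gaussian components, we prove that the maximum likelihood projection collapses almost all observations into narrow, widely separated piles whenever the centred Gram matrix is nearly isotropic and large relative to the noise variance. For $n$ samples of standard Gaussian noise in dimension $d$, with $n\ll d\le n^{1+4/\ell}$, the number of piles has order $(d/n)^{\ell/4}$ and their spacing has order $(d/n)^{1/4}$. We also find both orders for one Gaussian population with $\ell$ factors of strength $s$, provided that $d\ge n$ and that $s+\sqrt{d/n}$ is large but at most $n^{2/\ell}$. With one factor and $\sqrt{d/n}\ll s\ll\min(d/n,n)$, the piles are evenly spaced, asymptotically $\sqrt{12d/(ns)}$ apart. On the same Gaussian data, PCA shows a single cloud.

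**Keywords**

Dimensionality reduction, Non-parametric maximum likelihood, Spurious clusters, Data piling, High-dimensional data, Quantization.

## 1 Introduction

A common reason for projecting data onto two or three dimensions is to find out whether it comes from one population or from several. Principal component analysis (PCA) chooses the projection by variance alone. Its probabilistic version, PPCA [TB99], adds a Gaussian latent distribution and so models all data as one population.

Sajama and Orlitsky [SO04] removed this assumption. Their semi-parametric PCA (SP-PCA) maximizes the likelihood jointly over an $\ell$-dimensional subspace and an arbitrary distribution on it. They prove consistency in fixed dimension for bounded latent distributions. Their examples show sub-populations that are separated in the SP-PCA plot but run together in the PCA plot. This raises the converse question. *If the data come from a single population, does the SP-PCA plot show one cluster, and if not, how many does it show?*

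We answer this question for Gaussian components in high dimensions, with $\ell$ fixed. There are three results.

- For any data set whose sample eigenvalues are nearly equal and large relative to the noise variance, every fit that nearly maximizes the likelihood draws narrow, well separated piles.
- For one Gaussian population with unit noise and $\ell$ factors of strength $s\ge0$, put $N=(s+\sqrt{d/n})^{\ell/2}$, and suppose that $d\ge n$ and $1\ll N\le n$. Then piles at diverging distances appear exactly when $d/n\to\infty$ and $s=o(d/n)$, and their number has order $N$.
- For one factor with $\sqrt{d/n}\ll s\ll\min(d/n,n)$, the SP-PCA plot is asymptotically the PCA plot rounded to a locally uniform grid of step $\sqrt{12d/(ns)}$.

The cause is a trade between the two things that SP-PCA estimates. In high dimensions, a slight tilt of the subspace can move the projected points onto a grid of step $r$, in units of the noise standard deviation. The tilt loses about $r^2/\Delta^2$ in log-likelihood per observation, where $\Delta$ measures how nearly equal the eigenvalues are. A latent distribution on the grid then gains about $\ell\log r$. The best step has order $\Delta$. The proofs show that the maximum likelihood fit must itself have this form.

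The theorems concern global or nearly global maximizers, rather than arbitrary stopping points of EM. They make no claim about the experiments of [SO04], in which $d<n$.

Section 2 fixes the model and notation. Section 3 states the result for arbitrary data, and Section 4 treats a single Gaussian population. Section 5 compares these results with past work and Section 6 concludes. The proofs are in the appendices.

## 2 The Gaussian SP-PCA model

### 2.1 The likelihood

The observations $x_1,\dots,x_n\in\mathbb R^d$ are row vectors, and we subtract their mean. Let $\ell<\min(n,d)$. A *fit* consists of an $\ell\times d$ matrix $V$ with orthonormal rows, a displacement $b$, a distribution $G$ on $\mathbb R^\ell$ and a variance $\sigma^2$. Its log-likelihood per observation is

$$L=\frac1n\sum_{i=1}^n\log\int(2\pi\sigma^2)^{-d/2}\exp\Big(-\frac{|x_i-aV-b|^2}{2\sigma^2}\Big)\,dG(a).$$

The part of $b$ along the subspace can be absorbed into $G$. Removing the other part can only increase $L$, and it leaves the posteriors unchanged. We therefore take $b=0$. In a maximum likelihood (ML) fit, $G$ may be taken to have at most $n$ atoms [Lin83]. The variance is either fixed or estimated by ML.

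### 2.2 The two plots

The representations proposed in [SO04] reduce, in the Gaussian case, to the orthogonal projection and the posterior mean,

$$y_i=x_iV^T,\qquad m_i=E[a\mid x_i].$$

We call $(y_i)$ and $(m_i)$ the two *plots*. Our results hold for both.

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the sample covariance $n^{-1}\sum_i x_i^Tx_i$, padded with zeros. At most $n-1$ of them are nonzero. Define

$$\kappa=1+\frac{\lambda_1-\lambda_{n-1}}{\sigma^2},\qquad \Delta^2=\frac{\lambda_1}{\sigma^2\kappa}.$$

Thus $\Delta$ is large when $\lambda_{n-1}/\lambda_1$ is close to one and $\lambda_1$ is much larger than $\sigma^2$. Throughout, $c$ and $C$ are positive constants that depend only on $\ell$ unless stated otherwise, and $\asymp$ means equality up to such constants.

## 3 Piling for arbitrary data

The first result makes no assumption about how the data were generated.

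**Theorem 1.** *For each $\ell$ and $\epsilon\in(0,1)$ there are $\tau_1>0$ and $\Delta_1$ with the following property. Suppose that $\Delta\ge\Delta_1$, and consider a fit whose $L$ is within $\tau\le\tau_1$ of the maximum for its value of $\sigma$. Put $\omega=\tau+\Delta^{-1}\log\Delta$.*

*After removing at most $\epsilon n$ observations, the rest can be divided into at most $C\epsilon^{-\ell}\kappa^{\ell/2}$ groups such that, in both plots,*

- *every group has diameter at most $C\sigma\sqrt{\omega/\epsilon}$;*
- *different groups are at distance at least $c\,\sigma\epsilon^{3/2}\Delta$.*

The proof is in Appendix A. We call these groups *piles*. For an ML fit and large $\Delta$, they are much narrower than the fitted noise and much farther apart than it.

The hypothesis holds for many kinds of noise. Suppose the data matrix has iid sub-Gaussian entries of unit variance and $d/n\to\infty$. With high probability, $\lambda_1,\dots,\lambda_{n-1}$ are all $d/n+O(\sqrt{d/n})$ [Ver12, Theorem 5.39]. For $\sigma=1$ this gives $\Delta\to\infty$.

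## 4 A single Gaussian population

Now let the observations, before centring, be iid $\mathcal N(\mu,I+s\Pi)$. Here $\Pi$ is an orthogonal projection of rank $\ell$, and $s\ge0$. This is the SP-PCA model with a Gaussian latent distribution, and $s=0$ is pure noise. Write

$$\gamma=\frac dn,\qquad \kappa_0=s+\sqrt\gamma,\qquad \Delta_0^2=\frac{s+\gamma}{s+\sqrt\gamma},\qquad N=\kappa_0^{\ell/2}.$$

We let $n\to\infty$ with $\ell$ fixed, while $d$ and $s$ may depend on $n$. The variance is either set to its true value $1$ or estimated by ML. The maximized log-likelihoods of the two methods are $L_{\rm SP}$ and $L_{\rm PPCA}$.

By rotational invariance, the PCA scores of such data are distributed as a whitened iid Gaussian sample with rescaled axes. Any clusters in the SP-PCA plot are therefore created by the method.

### 4.1 The number of piles and their spacing

**Theorem 2.** *There is a constant $N_0(\ell)$ such that the following holds when $d\ge n$ and $N_0\le N\le n$. With probability tending to one, $\sigma=1+o(1)$, $\kappa\asymp\kappa_0$ and $\Delta\asymp\Delta_0$. Moreover, for every ML fit and in both plots:*

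*(a) For every $\epsilon\in(0,1)$, at least $e^{-C/\epsilon}N$ sets of diameter at most $\Delta_0$ are needed to cover $\epsilon n$ points.*

*(b) Sets of diameter at most $\Delta_0$ and at mutual distances at least $C\Delta_0$ cover fewer than $n/2$ points.*

*(c) $|L_{\rm SP}-L_{\rm PPCA}-\ell\log\Delta_0|\le C$.*

The proof is in Appendix B. Parts (a) and (b) show that the number and the separation in Theorem 1 have the right order. In the range covered by Theorem 2, narrow piles at diverging distances appear exactly when $\Delta_0\to\infty$. This is the case when $\gamma\to\infty$ and $s=o(\gamma)$. Table 1 lists the regimes.

Table 1: Orders of magnitude for $\gamma\to\infty$ and $N\le n$, after removing a small fixed fraction of the points.

| Factor strength | Number of piles | Spacing | $L_{\rm SP}-L_{\rm PPCA}$ |
|---|---|---|---|
| $s=O(\sqrt\gamma)$ | $\gamma^{\ell/4}$ | $\gamma^{1/4}$ | $\frac\ell4\log\gamma+O(1)$ |
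| $\sqrt\gamma\ll s\ll\gamma$ | $s^{\ell/2}$ | $\sqrt{\gamma/s}$ | $\frac\ell2\log(\gamma/s)+O(1)$ |
| $\gamma=O(s)$ | no piling | – | $O(1)$ |

In the second row the factors are far above the threshold $s=\sqrt\gamma$ at which PCA begins to detect them [Pau07]. Making them stronger within this range *increases* the number of false clusters.

### 4.2 The exact picture for one factor

**Theorem 3.** *Let $\ell=1$ and $\sqrt\gamma\ll s\ll\min(\gamma,n)$. Put $\Lambda=\sqrt{12\gamma/s}$, and let $w_i$ be the scores on the first principal component. With probability tending to one,*

$$L_{\rm SP}-L_{\rm PPCA}=\frac12\log\frac{6\gamma}{\pi e s}+o(1),$$

*and every ML fit has the following form, for a suitable sign of the $w_i$. There are points $z_1<\dots<z_M$ such that all but $o(n)$ observations $i$ have an index $k$ with*

$$|y_i-z_k|+|m_i-z_k|=o(1),\qquad |w_i-z_k|\le\big(\tfrac12+o(1)\big)\Lambda,$$

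$$z_{k+1}-z_k=(1+o(1))\Lambda,\qquad z_k-z_{k-1}=(1+o(1))\Lambda.$$

The proof is in Appendix C. It also shows that the fitted direction makes an angle of only $O(s^{-1/2})$ with the first principal direction. This vanishing tilt is enough to turn a bell curve into a comb.

## 5 Relation to past work

The closest results concern projection pursuit. Diaconis and Freedman [DF84] showed that most projections of a high-dimensional cloud look Gaussian. Bickel, Kur and Nadler [BKN18] showed that when $d\gg n$, Gaussian noise nevertheless has projections approximating any prescribed law. Montanari and Zhou [MZ22] bound the set of attainable laws when $d/n$ converges. These results say that clustered projections exist. They leave open whether the SP-PCA likelihood prefers one, and which one. Theorems 1–3 show that it does, and determine its scale. The union bound in Lemma 6 is a first moment argument of the kind used in that literature.

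The near isotropy of high-dimensional samples is described in [HMN05]. The term data piling comes from discriminant analysis, where each of two *given* classes can be projected to a point [AM10]. In our setting there are no labels, and the likelihood selects the classes and their number.

The non-parametric ML estimate of a mixing distribution is discrete even without a projection [Lin83]. For univariate sub-Gaussian mixtures it has $O(\log n)$ atoms [PW20]; see [HSW26] for the multivariate problem. In fixed dimension, however, the fitted density is consistent. The piling studied here moves the projected observations themselves. Empirical Bayes PCA [ZSF22] also uses non-parametric priors, and is asymptotically Bayes-optimal in suitable spiked models. It fits them to principal components and message passing iterates, rather than maximizing the likelihood over the subspace.

Our proofs borrow three ideas from source coding. The first is the link between mixture likelihood and rate–distortion theory [Ros94]. The second is quantization with a randomly shifted grid [Ziv85]. The third is the asymptotic optimality of the uniform scalar quantizer under an entropy constraint, due to Gish and Pierce [GP68] and given a general Lagrangian form in [GLL02]. It is the source of the constant $12$. The new step is the reduction of the SP-PCA likelihood to such a quantization problem.

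## 6 Conclusions

Estimating the latent distribution jointly with the subspace does more than preserve multi-modality. For Gaussian components in high dimensions it can create it, with a predictable number of clusters and a predictable spacing. The quantity $\Delta$ is computable from the PCA spectrum and the fitted variance. When it is large, sharp clusters in a near-ML fit are not by themselves evidence of sub-populations.

Three questions remain open: the exact spacing constant for pure noise, whether the piles form a hexagonal pattern when $\ell=2$, and the corresponding behaviour for Bernoulli and Poisson components.

## References

[AM10] J. Ahn and J. S. Marron. The maximal data piling direction for discrimination. *Biometrika*, 97:254–259, 2010.

[BKN18] P. J. Bickel, G. Kur and B. Nadler. Projection pursuit in high dimensions. *PNAS*, 115:9151–9156, 2018.

[DF84] P. Diaconis and D. Freedman. Asymptotics of graphical projection pursuit. *Annals of Statistics*, 12:793–815, 1984.

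[DS01] K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1, 2001.

[GLL02] R. M. Gray, T. Linder and J. Li. A Lagrangian formulation of Zador's entropy-constrained quantization theorem. *IEEE Trans. Information Theory*, 48:695–707, 2002.

[GP68] H. Gish and J. N. Pierce. Asymptotically efficient quantizing. *IEEE Trans. Information Theory*, 14:676–683, 1968.

[HMN05] P. Hall, J. S. Marron and A. Neeman. Geometric representation of high dimension, low sample size data. *J. Royal Statistical Society B*, 67:427–444, 2005.

[HSW26] Y. Han, Y. Shen and Y. Wu. Self-regularization and structural adaptation of NPMLE for Gaussian mixture models in all dimensions. arXiv:2610.40566, 2026.

[Lin83] B. G. Lindsay. The geometry of mixture likelihoods: a general theory. *Annals of Statistics*, 11:86–94, 1983.

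[MZ22] A. Montanari and K. Zhou. Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks. arXiv:2206.06526, 2022.

[Pau07] D. Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. *Statistica Sinica*, 17:1617–1642, 2007.

[PW20] Y. Polyanskiy and Y. Wu. Self-regularizing property of nonparametric maximum likelihood estimator in mixture models. arXiv:2008.08244, 2020.

[Ros94] K. Rose. A mapping approach to rate-distortion computation and analysis. *IEEE Trans. Information Theory*, 40:1939–1952, 1994.

[Sil85] J. W. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Annals of Probability*, 13:1364–1368, 1985.

[SO04] Sajama and A. Orlitsky. Semi-parametric exponential family PCA: reducing dimensions via non-parametric latent distribution estimation. Technical report, UC San Diego, 2004.

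[TB99] M. Tipping and C. Bishop. Probabilistic principal component analysis. *J. Royal Statistical Society B*, 61:611–622, 1999.

[Ver12] R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.

[Ziv85] J. Ziv. On universal quantization. *IEEE Trans. Information Theory*, 31:344–347, 1985.

[ZSF22] X. Zhong, C. Su and Z. Fan. Empirical Bayes PCA in high dimensions. *J. Royal Statistical Society B*, 84:853–878, 2022.

## A Proof of Theorem 1

### A.1 Notation

Divide the data by $\sigma$, so that $\sigma=1$. Then $\kappa\ge1$ and $\Delta^2=\lambda_1/\kappa\le\lambda_1$. Let $X$ and $Y$ have rows $x_i$ and $y_i$. We regard $K=XX^T/n$ as an operator on the space $\mathbf 1^\perp$ of centred vectors, where its eigenvalues are $\lambda_1,\dots,\lambda_{n-1}$.

Define the *cost* of a fit and the variance that it loses relative to PCA by

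$$J=-L-\frac d2\log2\pi-\frac12\sum_{j>\ell}\lambda_j,\qquad \delta=\sum_{j\le\ell}\lambda_j-\frac1n\sum_i|y_i|^2\ge0.$$

Let $J^*$ be the least cost. By Pythagoras,

$$J=\frac\delta2-\frac1n\sum_i\log\int e^{-|y_i-a|^2/2}\,dG(a)\ \ge\ \frac\delta2. \tag{1}$$

By interlacing, the eigenvalues of $Y^TY/n$ are at most $\lambda_1,\dots,\lambda_\ell$ respectively. Their total shortfall is $\delta$, so

$$Y^TY\succeq n(\lambda_\ell-\delta)I. \tag{2}$$

For an $n\times\ell$ matrix $U$ with rows $u_i$, let $H(U)$ be the entropy of the empirical distribution of its rows. Let $P_U$ be the projection onto the span of its centred columns, and put

$$\Phi(U)=\sum_{j\le\ell}\lambda_j-\operatorname{tr}(P_UK)\ge0.$$

Then $n^{-1}\|X-P_UX\|_F^2=\sum_{j>\ell}\lambda_j+\Phi(U)$. Regression on $Y$ approximates $X$ at least as well as $YV$ does, so $\Phi(Y)\le\delta$.

For $r>0$, let $Q$ denote rounding to the nearest point of $\xi+r\mathbb Z^\ell$, with $\xi$ uniform on $[-r/2,r/2]^\ell$. For each $y$, the error $Q(y)-y$ is uniform on this cube. We apply $Q$ to matrices row by row.

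We also use the increasing concave function

$$h(t)=\log(1+t)+t\log(1+1/t)+\min(t,1)\log2.$$

A random vector in $\mathbb Z^\ell$ whose coordinates have mean absolute value at most $t$ has entropy at most $\ell h(t)$. Indeed, the first two terms are the entropy of a geometric law of mean $t$, and the third accounts for the sign. Note that $h(t)\le\log(1+t)+2$ and $h(t)\le Ct\log(e+1/t)$.

### A.2 Upper bounds on the cost

**Lemma 1.** *For every $U$, $J^*\le H(U)+\Phi(U)/2$.*

*Proof.* The rows $\theta_i$ of $P_UX$ lie in a subspace of dimension at most $\ell$, and $\theta_i$ is a function of $u_i$. Use their empirical law as the mixing distribution. The density at $x_i$ is then at least the frequency of $u_i$ times $(2\pi)^{-d/2}e^{-|x_i-\theta_i|^2/2}$. Take logarithms and average. ∎

**Lemma 2.** *Let $Y$ be a centred $n\times\ell$ matrix with $Y^TY\succeq\beta n\lambda_1I$, and let $r^2\le\beta\lambda_1/\ell$. With $C$ depending also on $\beta$,*

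$$E_\xi\,\Phi(Q(Y))\le\Phi(Y)+Cr^2/\Delta^2,$$

*and, for every $\xi$,*

$$\Phi(Q(Y))\le2\Phi(Y)+Cr^2/\Delta^2.$$

*Proof.* Let $\tilde E$ be the centred version of $Q(Y)-Y$. Put $W=Y(Y^TY)^{-1/2}$ and $F=\tilde E(Y^TY)^{-1/2}$. Then $\Phi(Q(Y))=\Phi(W+F)$, $E_\xi F=0$, and

$$\|F\|_F^2\le\frac{\ell r^2}{4\beta\lambda_1}\le\frac14.$$

On $\mathbf 1^\perp$, the operator $A=\lambda_1I-K$ has norm at most $\kappa$. For $T=W+tF$ with $|t|\le1$,

$$g(t):=\Phi(T)=\text{const}+\operatorname{tr}\big[(T^TT)^{-1}T^TAT\big].$$

The singular values of $T$ lie in $[1/2,3/2]$. Every term of $g''$ contains one factor $A$, two factors $F$, and otherwise bounded factors. Hence $|g''|\le C\kappa\|F\|_F^2\le Cr^2/\Delta^2$.

Since $g'(0)$ is linear in $F$, it has mean zero, and Taylor's theorem gives the first bound. The second follows from $g(1)+g(-1)\le2g(0)+Cr^2/\Delta^2$ and $g(-1)\ge0$. ∎

Suppose that $\lambda_\ell\ge\beta\lambda_1$. Apply both lemmas to the PCA scores, for which $\Phi=0$, with $r=\Delta\sqrt{\beta/\ell}$. The grid indices have mean absolute value at most $\sqrt{\lambda_1}/r+1\le C\sqrt\kappa$ in each coordinate. Therefore

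$$J^*\le\frac\ell2\log\kappa+C. \tag{3}$$

### A.3 A lower bound on the cost

Given a fit, draw $i$ uniformly and then draw $a$ from the posterior $G_i$ given $x_i$. Put

$$D=E|y_i-a|^2,\qquad I_\xi=I\big(i;a\mid Q(y_i)\big),$$

where $I$ denotes mutual information and $\xi$ is held fixed.

**Lemma 3.** *For every fit and every $r>0$,*

$$J\ge\frac{\delta+D}2+E_\xi\big[H(Q(Y))+I_\xi\big]-\ell h(\sqrt D/r).$$

*Proof.* By Bayes' rule, the second term in (1) equals $D/2+n^{-1}\sum_i\mathrm{KL}(G_i\|G)$. This is at least $D/2+I(i;a)$. Since $Q(y_i)$ is a function of $i$,

$$I(i;a)=H(Q(Y))-H(Q(y_i)\mid a)+I_\xi.$$

The conditional entropy is at most the entropy of the integer vector $(Q(y_i)-Q(a))/r$. Averaged over $\xi$, its $j$th coordinate has mean absolute value $E|y_{ij}-a_j|/r\le\sqrt D/r$. Apply the entropy bound to each coordinate and use the concavity of $h$. ∎

**Lemma 4.** *Fix $\xi$ and $\rho>0$. There is a point $c_k$ for each cell $k$ of the grid such that all but a fraction $3D/\rho^2+2I_\xi$ of the observations satisfy $|y_i-c_{Q(y_i)}|\le\rho$ and $|m_i-y_i|\le\rho$.*

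*Proof.* Given $Q(y_i)$, let $a'$ have the conditional law of $a$ and be independent of $i$. The divergence of the law of $(i,a)$ from that of $(i,a')$ is $I_\xi$. Since $\int(\sqrt p-\sqrt q)^2\le\mathrm{KL}(p\|q)$,

$$P(|y_i-a'|>\rho)\le2P(|y_i-a|>\rho)+2I_\xi\le2D/\rho^2+2I_\xi.$$

In each cell, let $c_k$ be a value of $a'$ that does at least as well as the average. Finally, $E|m_i-y_i|^2\le D$ by Jensen's inequality, which accounts for a further fraction $D/\rho^2$. ∎

### A.4 Completing the proof

We have $\lambda_\ell\ge\lambda_1-\kappa$, which is at least $\lambda_1/2$ for large $\Delta$. Taking $\tau_1\le1$, (1) and (3) give $\delta\le\ell\log\kappa+C\le C\kappa$. By (2), $Y^TY\succeq n\lambda_1I/2$ once $\Delta$ is large.

Now apply Lemmas 1 and 2 to the fit's own scores. For $r^2\le\Delta^2/(2\ell)$,

$$J\le J^*+\tau\le\frac\delta2+E_\xi H(Q(Y))+Cr^2/\Delta^2+\tau.$$

Comparing with Lemma 3, both $\delta$ and the entropy cancel:

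$$\frac D2+E_\xi I_\xi\le\tau+\ell h(\sqrt D/r)+Cr^2/\Delta^2. \tag{4}$$

We use (4) at two scales.

**The fine scale.** Take $r^2=\Delta\log\Delta$. If $\sqrt D<1/r$, then $D\le\omega$. Otherwise

$$h(\sqrt D/r)\le C\sqrt D\,\frac{\log(e+r^2)}r\le C\sqrt{D\omega},$$

and (4) gives $D\le C\omega+C\sqrt{D\omega}$. In both cases $D\le C\omega$.

**The coarse scale.** Take $r=t\Delta$ with $t=c_1\sqrt\epsilon$, where $c_1$ is a small constant. For $\tau_1$ small and $\Delta_1$ large, (4) gives $E_\xi I_\xi\le Ct^2$. Put $\rho=\sqrt\omega/t$ and remove three kinds of observations:

1. the exceptions in Lemma 4;
2. those with $y_i$ within $t^2r$ of the boundary of its cell;
3. those with $|y_i|>\sqrt{\ell\lambda_1}/t$.

Averaged over $\xi$, their fractions are at most $Ct^2$, $2\ell t^2$ and $t^2$. If $c_1$ is small, some $\xi$ therefore removes at most $\epsilon n$ observations.

Group the rest by cell. In both plots each group has diameter at most $4\rho$. Different groups are at distance at least $2t^3\Delta-2\rho$, which exceeds $t^3\Delta$ for large $\Delta$. The number of cells that meet the ball of radius $\sqrt{\ell\lambda_1}/t$ is at most $C(\sqrt\kappa/t^2)^\ell$. ∎

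## B Proof of Theorem 2

### B.1 The spectrum

We use two facts about an $m\times d$ matrix $Z$ of iid standard Gaussians, with $m\le d$.

- With probability at least $1-2e^{-t^2/2}$, its singular values lie within $\sqrt m+t$ of $\sqrt d$ [DS01].
- Its singular values are distributed as those of an $m\times m$ bidiagonal matrix $B$ with independent entries $B_{kk}\sim\chi_{d-k+1}$ and $B_{k+1,k}\sim\chi_{m-k}$ [Sil85].

**Lemma 5.** *Let $d\ge n$. With probability tending to one:*

*(i) $\lambda_j=\gamma+(1+o(1))s+O(\sqrt\gamma)$ for $j\le\ell$, and $\lambda_j=\gamma+O(\sqrt\gamma)$ for $\ell<j<n$;*

*(ii) $\lambda_\ell\ge c(s+\gamma)$ and $\sum_{j>\ell}\lambda_j=(1+o(1))d$;*

*(iii) $\lambda_\ell-\lambda_j\ge c\kappa_0\,j/n$ for $n^{2/3}\le j<n$.*

*Proof.* Put $m=n-1$. In an orthonormal basis of $\mathbf 1^\perp$ we may write

$$K=K_0+(s/n)Z_1Z_1^T,\qquad K_0=ZZ^T/n,$$

where $Z_1$ consists of the first $\ell$ columns of $Z$. We have $Z_1^TZ_1/n\to I$, and the eigenvalues of $K_0$ lie within $4\sqrt\gamma$ of $\gamma$. Weyl's inequalities give (i), and also

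$$\lambda_j(K_0)\le\lambda_j\le\lambda_{j-\ell}(K_0),$$

the upper bound being for $j>\ell$. Since $\operatorname{tr}K_0=(1+o(1))d$, the second claim of (ii) follows.

Let $\varsigma_1\ge\varsigma_2\ge\cdots$ be the singular values of $Z$, and put $q=\lceil\sqrt n\rceil$. Among the first $\ell(q+1)$ indices choose $\ell$ non-adjacent blocks of $q$ consecutive indices. The compression of $B$ to the normalized indicators of these blocks is diagonal. A $\chi_k$ variable has mean at least $\sqrt{k-1}$ and variance at most one. So each diagonal entry of the compression has mean at least $\sqrt d+\sqrt n-C$ and variance at most $2/q$. With probability tending to one,

$$\varsigma_\ell\ge\sqrt d+\sqrt n-\log n.$$

Thus $\lambda_\ell\ge\max(\gamma,s/2)$, which completes (ii).

If $s\ge20\sqrt\gamma$, Weyl's inequalities give $\lambda_\ell-\lambda_j\ge s/2$ for $j>\ell$, and (iii) follows. Otherwise, delete $j-\ell-1$ rows of $Z$. Interlacing and a union bound give, simultaneously for all $j>\ell$,

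$$\varsigma_{j-\ell}\le\sqrt d+\sqrt{n-j+\ell}+\log n.$$

For $j\ge n^{2/3}$ this implies $\varsigma_\ell-\varsigma_{j-\ell}\ge j/(4\sqrt n)$. Hence

$$\lambda_\ell-\lambda_j\ge(\varsigma_\ell^2-\varsigma_{j-\ell}^2)/n\ge\sqrt\gamma\,j/(4n).\qquad∎$$

**The fitted variance.** For a given $\sigma$, the least value of $-L$ is

$$\frac d2\log2\pi\sigma^2+\frac1{2\sigma^2}\sum_{j>\ell}\lambda_j+J^*.$$

Here $0\le J^*\le\log n$, by (1) and by Lemma 1 applied to the PCA scores. Let $u$ be the ratio of the ML variance to $d^{-1}\sum_{j>\ell}\lambda_j$. Comparing these two variances gives $\frac d2(\log u+1/u-1)\le\log n$. Thus $u\to1$, and $\sigma\to1$ by (ii).

For PPCA, the ML variance is $(d-\ell)^{-1}\sum_{j>\ell}\lambda_j$, which also tends to one. Its least cost at a given $\sigma^2\le\lambda_\ell$ is [TB99]

$$J_{\rm PPCA}=\frac12\sum_{j\le\ell}\Big(1+\log\frac{\lambda_j}{\sigma^2}\Big). \tag{5}$$

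It therefore suffices to prove all claims for fixed $\sigma$, uniformly over $\sigma^2\in[1/2,2]$. In this range Lemma 5 gives $\kappa\asymp\kappa_0$, $\lambda_1\asymp\lambda_\ell\asymp s+\gamma$ and $\Delta\asymp\Delta_0\ge1$.

### B.2 Labellings that capture the variance have high entropy

**Lemma 6.** *Let $d\ge n$ and $N\le n$. For each $C_1$ there is a $C_2$ such that, with probability tending to one, the following holds for all $1\le R\le C_1\sqrt{\kappa_0}$. If $U\in\mathbb Z^{n\times\ell}$ satisfies*

$$\|U\|_F^2\le C_1nR^2\quad\text{and}\quad\Phi(U)\le C_1\kappa_0/R^2,$$

*then $H(U)\ge\ell\log R-C_2$.*

*Proof.* Constants may depend on $C_1$. After enlarging $C_1$, it suffices to treat the $O(\log n)$ values of $R$ that are powers of two. Condition on eigenvalues satisfying Lemma 5. By rotational invariance, the eigenvectors of $K$ form a uniformly random basis of $\mathbf 1^\perp$.

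*The probability for one $U$.* If necessary, enlarge the span of the centred columns of $U$ to dimension $\ell$. This can only decrease $\Phi$. In the eigenbasis, an orthonormal basis of the span is a uniformly random $(n-1)\times\ell$ matrix $W$ with orthonormal columns. Its rows satisfy $|W_j|\le1$ and $\sum_j|W_j|^2=\ell$. Hence

$$\Phi(U)\ge\sum_{j>\ell}(\lambda_\ell-\lambda_j)|W_j|^2\ge c\kappa_0\sum_{j\ge n^{2/3}}\frac jn|W_j|^2.$$

Write a standard Gaussian matrix as $\Gamma=WT$, with $T=(\Gamma^T\Gamma)^{1/2}$ independent of $W$. By Markov's inequality, $\|T\|^2\le2\ell n$ with probability at least $1/2$. Therefore

$$\begin{aligned}P\big(\Phi(U)\le C_1\kappa_0/R^2\big)&\le2P\Big(R^2\sum_{j\ge n^{2/3}}\frac jn|\Gamma_j|^2\le Cn\Big)\\&\le2e^{Cn/2}\prod_{n^{2/3}\le j<n}\Big(1+\frac{R^2j}n\Big)^{-\ell/2}\ \le\ e^{C'n}R^{-\ell n}.\end{aligned}$$

The last step uses $\prod_{j\le n}(n/j)\le e^n$ and $\log R=O(\log n)$.

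*The number of matrices $U$.* Let $n_z$ be the number of rows equal to $z\in\mathbb Z^\ell$. Then $\sum_zn_z(1+|z|^2/R^2)\le(1+C_1)n$. The number of such families $(n_z)$ is at most

$$e^{(1+C_1)n}\prod_z\big(1-e^{-1-|z|^2/R^2}\big)^{-1}\le e^{Cn+CR^\ell}\le e^{C'n},$$

since $R^\ell\le CN\le Cn$. A family with entropy $H$ corresponds to at most $e^{nH}$ matrices.

So the probability that some $U$ violates the conclusion is at most $e^{(C-C_2)n}$ for each $R$. Take $C_2$ large. ∎

### B.3 Completing the proof

Rescale so that $\sigma=1$, which changes only constants, and consider an ML fit. By (1) and (3), $\delta\le\ell\log\kappa+C$. Since $\lambda_\ell\ge c\kappa$, a large $N_0$ ensures through (2) that $Y^TY\succeq cn\lambda_1I$. It also ensures that Lemma 2 applies with

$$r^2=\Delta^2(1+\delta).$$

Put $R^2=\lambda_1/r^2=\kappa/(1+\delta)$. For every $\xi$, the integer matrix $U$ of grid indices of $Q(Y)$ satisfies $\|U\|_F^2\le CnR^2$. By the second bound in Lemma 2, it also satisfies $\Phi(U)\le C(1+\delta)\le C\kappa_0/R^2$. Lemma 6 gives

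$$H(Q(Y))\ge\frac\ell2\log\frac\kappa{1+\delta}-C. \tag{6}$$

Since $r\ge c$, Lemma 3 now yields

$$J^*\ge\frac\ell2\log\kappa+\frac{\delta+D}2-\frac\ell2\log(1+\delta)-\ell\log(1+C\sqrt D)-C.$$

Together with (3), this shows that

$$J^*=\frac\ell2\log\kappa+O(1),\qquad\delta=O(1),\qquad D=O(1). \tag{7}$$

Subtracting from (5) proves (c).

For (a), note that $r\asymp\Delta_0$ by (7). Suppose $M$ sets of diameter at most $\Delta_0$ cover a fraction $p\ge\epsilon$ of the $y_i$. They meet at most $CM$ cells. The grid indices of the uncovered points have mean absolute value at most $C\sqrt\kappa/(1-p)$ in each coordinate. Hence

$$H(Q(Y))\le\log2+p\log(CM)+(1-p)\,\ell h\Big(\frac{C\sqrt\kappa}{1-p}\Big)\le p\log M+(1-p)\log N+C.$$

By (6) and (7), the left side is at least $\log N-C$. Thus $M\ge e^{-C/\epsilon}N$.

For the $m_i$, use $E|m_i-y_i|^2\le D=O(1)$. If the sets cover $\epsilon n$ of the $m_i$, then their $C\epsilon^{-1/2}$-neighbourhoods cover $\epsilon n/2$ of the $y_i$. These neighbourhoods meet at most $C\epsilon^{-\ell/2}M$ cells, and the same argument applies.

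For (b), in either plot three quarters of the points lie in a ball of radius $C\sqrt{\lambda_1}$. Suppose that sets at mutual distances at least $T\Delta_0$ cover half of the points. Those that meet the ball then cover a quarter of the points, and there are at most $(1+C\sqrt{\kappa_0}/T)^\ell$ of them. For large constants $T$ and $N_0$, this contradicts (a). ∎

## C Proof of Theorem 3

As in Appendix B, it suffices to treat a fixed variance tending to one, and we rescale it to equal one. By Lemma 5,

$$\kappa\sim\lambda_1-\lambda_2\sim s\to\infty,\qquad\lambda_1\sim\gamma,\qquad\Delta^2\sim\gamma/s\to\infty.$$

Put $t_i=w_i/\Delta$, so that $n^{-1}\sum_it_i^2=\kappa$. Let $\nu$ be the empirical law of the $t_i$, and let $f$ be the $\mathcal N(0,\kappa)$ density.

The numbers $t_i/\sqrt\kappa$ are distributed as an iid Gaussian sample standardized by its own mean and variance. Their Kolmogorov distance from $\mathcal N(0,1)$ is therefore $O_P(n^{-1/2})$, and their fourth moment is bounded. Since $s=o(n)$, with probability tending to one

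$$\sup_{I\text{ interval}}\Big|\nu(I)-\int_If\Big|=o(\kappa^{-1/2}). \tag{8}$$

For $U\in\mathbb R^n$ define

$$\mathcal E(U)=H(U)+\frac1{2n}\sum_i(u_i-t_i)^2,\qquad\theta=\frac12-\frac12\log12.$$

### C.1 Reduction to scalar quantization

Let $U$ be the rounding of $t$ to a randomly shifted grid of step $\sqrt{12}$. If $\alpha$ is the angle between $t$ and the centred version of $U$, then

$$\Phi(U)\le\kappa\sin^2\alpha\le n^{-1}|U-t|^2.$$

The right side has mean one. Bound $H(U)$ by the cross-entropy with the law proportional to $f$ on the grid. This gives $H(U)\le\frac12\log(2\pi e\kappa/12)+o(1)$. By Lemma 1,

$$J^*\le\tfrac12\log(2\pi e\kappa)+\theta+o(1). \tag{9}$$

Now take an ML fit, whose $V$ is a unit vector $v$. Let $v_1$ be the first principal direction, with sign chosen so that the angle $\varphi$ between $v$ and $v_1$ is at most $\pi/2$. We have $\delta\ge(\lambda_1-\lambda_2)\sin^2\varphi$, so (7) gives $\varphi=O(s^{-1/2})$. Consequently

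$$n^{-1}|Y-w|^2\le\lambda_1|v-v_1|^2\le(1+o(1))\Delta^2\delta.$$

Apply Lemma 3 with $r=\sqrt\Delta$. Choose $\xi$ for which $H(Q(Y))+I_\xi$ is at most its mean, and from now on put $U=Q(Y)/\Delta$. By (7), $n^{-1}|U-t|^2\le\delta+o(1)=O(1)$ and $h(\sqrt D/r)=o(1)$. Therefore

$$J^*\ge\mathcal E(U)+\frac D2+I_\xi-o(1). \tag{10}$$

### C.2 A lower bound on the quantization cost

This step adapts the argument of [GP68] to the empirical law $\nu$. Let the distinct entries of $U$ be $\bar u_k$, with frequencies $\pi_k$. Call the observations with $u_i=\bar u_k$ *class* $k$, and let $e_k$ be the mean of $(t_i-\bar u_k)^2$ over this class. Put

$$L_k=\pi_k/f(\bar u_k),\qquad\psi_k=e_k/2-\log L_k.$$

Since $\sum_k\pi_k\bar u_k^2\sim\kappa$,

$$\mathcal E(U)=-\sum_k\pi_k\log f(\bar u_k)+\sum_k\pi_k\psi_k=\tfrac12\log(2\pi e\kappa)+\sum_k\pi_k\psi_k+o(1). \tag{11}$$

We bound $\psi_k$ using the identity

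$$e_k=\int_0^\infty2x\,P\big(|t_i-\bar u_k|>x\mid k\big)\,dx. \tag{12}$$

**All classes.** By (8), an interval of length $2x$ has $\nu$-mass at most $(2x+1)/\sqrt\kappa$. With $p_k=\pi_k\sqrt\kappa$, (12) gives $e_k\ge(p_k-1)_+^3/(12p_k)$. Hence

$$\psi_k\ge\frac{(p_k-1)_+^3}{24p_k}-\log p_k-\frac12\log2\pi-\frac{\bar u_k^2}{2\kappa}\ \ge\ -C-\frac{\bar u_k^2}{2\kappa}. \tag{13}$$

Call a class *central* if $|\bar u_k|\le A\sqrt\kappa$. The numbers $u_i^2/\kappa$ are uniformly integrable, because $U/\sqrt\kappa$ is close in mean square to $t/\sqrt\kappa$. So the total mass of the non-central classes, and their negative contribution to (11), are arbitrarily small for large $A$.

**Central classes.** For fixed $A$, a central class has $L_k\le\sqrt{2\pi}\,e^{A^2/2}p_k$. By (13), there is a $B=B(A)$ such that $\psi_k\ge\theta+1$ whenever $L_k>B$. For $x\le B$, (8) gives, uniformly over central classes,

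$$\nu([\bar u_k-x,\bar u_k+x])=f(\bar u_k)(2x+o(1)). \tag{14}$$

Thus the probability in (12) is at least $1-(2x+o(1))/L_k$. For $L_k\le B$ this gives $e_k\ge L_k^2/12-o(1)$, and so

$$\psi_k\ge L_k^2/24-\log L_k-o(1).$$

The function $L^2/24-\log L$ has its unique minimum $\theta$ at $L=\sqrt{12}$. Letting $A\to\infty$ slowly, we obtain $\sum_k\pi_k\psi_k\ge\theta-o(1)$.

Combining this with (9), (10) and (11) shows that

$$J^*=\tfrac12\log(2\pi e\kappa)+\theta+o(1),\qquad D=o(1),\qquad I_\xi=o(1).$$

Subtracting $J^*$ from (5) gives the likelihood formula of the theorem.

### C.3 The positions of the piles

The inequalities of Section C.2 must all be nearly tight. Hence all but $o(n)$ observations lie in central classes with

$$L_k=\sqrt{12}+o(1),\qquad e_k=1+o(1).$$

Call these classes *regular*, and put $I_k=[\bar u_k-\sqrt3,\bar u_k+\sqrt3]$.

For a regular class, the range $x\le\sqrt3$ already contributes $1-o(1)$ to (12). Together with (14), this shows that all but a fraction $o(1)$ of its members have $t_i\in I_k$. Also $\nu(I_k)=(1+o(1))\pi_k$, so the class contains all but a fraction $o(1)$ of the observations with $t_i\in I_k$. Two regular intervals can therefore overlap only in length $o(1)$, and together the regular intervals have $\nu$-mass $1-o(1)$.

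Fix $\eta\in(0,1)$, and consider the regular intervals that are followed by a gap of length at least $\eta$ before the next one. By (14), such a gap has mass at least $c\eta\pi_k$. These gaps are disjoint and have total mass $o(1)$, so the classes in question have total mass $o(1)$. The same holds for gaps on the left. Letting $\eta\to0$ slowly, all but $o(n)$ observations lie in a regular class whose two regular neighbours are at distance $\sqrt{12}+o(1)$.

Finally, apply Lemma 4 with $\rho\to0$ slowly enough that $D/\rho^2\to0$. All but $o(n)$ observations then have $y_i$ and $m_i$ within $o(1)$ of the point $c_k$ of their class. We may assume that $|c_k-\Delta\bar u_k|\le\sqrt\Delta$, since otherwise no member of the class is within $\rho$ of $c_k$. Take the $z_k$ to be the points $c_k$ of the regular classes. Since $\sqrt{12}\,\Delta\sim\Lambda$, they have the stated properties. ∎
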